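# Doubly Exponential Convergence of Unrolled Networks for Massive Access over Nondegenerate Multi-Antenna Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unrolled networks for joint activity detection and channel estimation are known to converge linearly. We show that the network LISTA-GS of Shi, Choi, Shi and Zhou can converge doubly exponentially once there are two antennas. The reason is that its row-wise threshold can add and multiply encoded real numbers exactly.

Suppose that at most $s$ of $N\ge Cs^2\log N$ rows are active, with norms bounded above and away from zero, and that the noise is small. Suppose also that the active preambles are uniformly independent, as are two fixed combinations of the received rows. Then any LISTA-GS network that detects the activity can be extended so that $n$ repetitions of one block bring it within $2^{-2^n}$ of the least-squares estimate on the true support. The block has $O(s)$ layers, or $O(\log N)$ layers in heavily overloaded systems. Its weights are polynomially bounded and depend on neither the input nor $n$.

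For networks with parameters in a finite set of algebraic numbers, we also show that a nonzero error at algebraic data cannot decay faster than doubly exponentially, nor faster than linearly with one antenna.

## I. Introduction

In grant-free massive access, a base station must identify a few active devices and estimate their channels from non-orthogonal preambles. With several antennas, this joint activity detection and channel estimation (JADCE) problem amounts to recovering a row-sparse matrix.

Algorithm unrolling turns the iterations of a solver into trainable layers [2]. Building on [3], [4], Shi, Choi, Shi and Zhou [1] replaced the scalar threshold of learned ISTA by the multidimensional shrinkage thresholding operator (MSTO). They called the resulting network LISTA-GS, and proved linear convergence for two weight-coupled versions under a coherence condition.

Linear convergence is the best rate we know of for parameters that do not depend on the input; see the survey [7]. Linear lower bounds appear in [4] and, for block sparsity, in [5]. They concern coupled networks with no false positives in any layer and a nondegeneracy condition on the weights. The authors of [6] obtained a superlinear rate by adding momentum and support selection and choosing the parameters for each instance. The networks of [8] reach arbitrary accuracy with two hidden layers, but their width is unspecified.

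In [1], the MSTO is a difficulty to be overcome in the analysis. We show that it is also a source of computational power. Standard constructions of multiplication in networks are approximate, both for ReLU [9] and for modReLU [10], which is the two-dimensional MSTO. We give an exact construction, based on the focal property of an ellipse. It lets an unmodified LISTA-GS network run Newton's iteration with fixed weights.

### A. Contributions

- We implement exact addition and multiplication in $O(1)$ layers, given two independent received rows.
- For regular signals (Definition 1) and $N\ge Cs^2\log N$, we extend any LISTA-GS activity detector to a network with error $2^{-2^n}$. Under the coherence condition of [1], this reduces the dependence of the depth on the accuracy $\epsilon$ from $\log(1/\epsilon)$ to $\log\log(1/\epsilon)$.
- Under stronger rank and noise conditions, we construct the detector as well. This permits $s=L-1$ active rows with $L$ measurements.
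- We prove the two rate limits stated in the abstract. We also show that, for almost all preambles and $s\le\sqrt N$, exact least squares requires at least $s/2-2$ layers with any real weights.

The constructions assume exact real arithmetic and have large absolute constants. We make no claim about training or rounding errors.

### B. Organization and Notations

Section II gives the model, and Section III develops the arithmetic. Section IV proves the convergence results, Section V states the limits, and Section VI concludes.

*Notations.* We write $S_{\mathcal J}$ for a column submatrix, $X[\mathcal J,:]$ for a row submatrix, and $A^+$ for the pseudoinverse. The $r$-th largest singular value is $\sigma_r(\cdot)$. Unmarked norms are Euclidean or spectral, and $\operatorname{sgn}v=v/\|v\|$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## II. System Model and Problem Formulation

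### A. System Model

We use the real-valued model of [1],
$$Y=SX^\natural+Z,\qquad S\in\mathbb R^{L\times N},\quad X^\natural\in\mathbb R^{N\times M}.$$
For a complex system, $L$ and $N$ are twice the preamble length and twice the number of devices. The number of antennas is $M$, and $S$ has unit columns. The set $\mathcal I$ of nonzero rows of $X^\natural$ has size at most $s$, where $2\le s\le L<N$.

LISTA-GS is the recursion
$$X^{k+1}=\eta_{\theta^k}(W_1^kY+W_2^kX^k),\qquad X^0=0,$$
where $\eta_\theta(v)=\max\{0,1-\theta/\|v\|\}\,v$ acts on each row and $\theta\ge0$. Every layer has $N$ rows and no bias. We write $\eta=\eta_1$.

### B. Problem Formulation

Fix an integer $\kappa\ge N$, a noise level $\sigma\le1/(2\kappa^2)$, and $F\in\mathbb R^{2\times L}$ with $\|F\|\le1$.

**Definition 1.** A pair $(X^\natural,Z)$ is *regular* if:

1. $1/\kappa\le\|X^\natural[i,:]\|\le1$ for all $i\in\mathcal I$, and $\|Z\|_F\le\sigma$;
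2. $\sigma_{\min}(S_{\mathcal I})\ge1/\kappa$;
3. $\sigma_2(FY)\ge1/\kappa$, which requires $M\ge2$.

The upper bound $1$ is a normalization, since the input and thresholds can be rescaled together.

**Remark 1.** If any $s$ columns of $S$ are independent, then almost every $F$ has $\operatorname{rank}(FS_{\mathcal I})=2$ for all $|\mathcal I|\ge2$. Consider noiseless Rayleigh fading with $M\ge2$ and $2\le|\mathcal I|\le s$. Regularity then holds with any prescribed probability below one, for a suitable normalization and $\kappa$.

Our target is the oracle estimate $X^{\rm LS}$, which equals $S_{\mathcal I}^+Y$ on $\mathcal I$ and zero elsewhere. It satisfies
$$\|X^{\rm LS}-X^\natural\|_F\le\frac{\sigma}{\sigma_{\min}(S_{\mathcal I})}\le\frac1{2\kappa}.\tag{1}$$

**Definition 2.** A LISTA-GS network is a *detector* for a set of pairs if, on that set, its output $\hat X$ vanishes outside $\mathcal I$ and has row norms in $[\kappa^{-2},\kappa]$ on $\mathcal I$.

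### C. Prior Work

Let $\tilde\mu$ be the minimum of $\max_{i\ne j}|(W^TS)[i,j]|$ over all $W$ for which $W^TS$ has unit diagonal. Suppose that $\rho=(2s-1)\tilde\mu<1$. Theorem 2 of [1] provides coupled weights and thresholds such that
$$\|X^k-X^\natural\|_F\le s\rho^k+C_S\sigma\tag{2}$$
whenever $X^\natural$ has at most $s$ nonzero rows, each of norm at most $1$, and $\|Z\|_F\le\sigma$. Here $C_S$ depends only on $S$ and $s$.

## III. Exact Arithmetic via the Unrolled Network

In this section the inputs are regular and $N$ exceeds a large absolute constant. We call a quantity *moderate* if its magnitude is at most $\kappa^{O(1)}$.

### A. Layers as Register Programs

As in the study of narrow networks [11], we treat neurons as registers. A *register* holds a vector in $\mathbb R^M$. In one *step* of a program, each new register becomes either $v$ or $\eta(v)$, where $v$ is a fixed linear combination of the old registers and the rows of $Y$. A program is *moderate* if all its coefficients and values are.

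Define
$$\operatorname{clip}(v)=v-\eta(v),\qquad g(v)=\eta(2v)-\eta(v).$$
The map $\operatorname{clip}$ is the projection onto the unit ball. Hence $\operatorname{sgn}v=\operatorname{clip}(Bv)$ whenever $\|v\|\ge1/B$. Also,
$$g(v)=v\ \text{ if }\|v\|\ge1,\qquad g(v)=0\ \text{ if }\|v\|\le\tfrac12.\tag{3}$$

**Lemma 1.** A moderate program with at most $N/2$ registers is realized exactly by LISTA-GS, with one layer per step, moderate weights, and all thresholds equal to $1$.

*Proof.* Let $B$ bound the values, and let $y_1$ be the first row of $FY$. Put $u=\kappa(B+1)y_1$, so that $\|u\|\ge B+1$.

A register $\eta(v)$ uses one neuron. A register $v$ uses the two neurons $\eta(2v+2u)$ and $\eta(v+u)$. By (3), their difference minus $u$ equals $v$. This decoding is linear in the neurons and $Y$, so it is absorbed into the next layer. Unused neurons receive zero weights. ∎

The first step may read all $N$ rows of a preceding layer. Likewise, a final layer may apply $\eta$ to any $N$ linear combinations of the registers.

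**Lemma 2.** Any chosen outputs of a moderate program with $O(1)$ steps and $O(N)$ registers can be computed by a moderate program with $O(1)$ steps and at most $N/8$ registers besides the inputs and those outputs.

*Proof.* Let the program have $h$ steps. Split the registers of each step into $O(1)$ batches of size at most $b=\lfloor N/(8h)\rfloor$.

To compute a batch of step $i$, allocate $b$ accumulators. Compute each batch of step $i-1$ recursively, add its contribution, and release it. Then add the contribution of $Y$ and apply $\eta$ where required. This uses at most $hb$ registers and $O(1)^h=O(1)$ steps. ∎

### B. Exact Addition and Multiplication

Let $y_1,y_2$ be the rows of $FY$, and store
$$e_1=\operatorname{sgn}(\operatorname{sgn}y_1+\operatorname{sgn}y_2),\qquad e_2=\operatorname{sgn}(\operatorname{sgn}y_1-\operatorname{sgn}y_2).$$
These vectors are orthonormal. Since $\|y_i\|\le\kappa$, condition 3 shows that each vector normalized here has norm at least $\kappa^{-2}$.

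We encode a real number $t$ in two ways:

- Its *linear code* is the pair of registers $(te_1,te_2)$.
- Its *angle code* consists of the linear codes of $\cos\phi$ and $\sin\phi$, where $\phi=\arctan t$.

Fixed affine combinations of linear codes take one step. The map
$$\nu(a,b)=\frac{(a,b)}{\sqrt{a^2+b^2}}$$
takes $O(1)$ steps on linear codes, provided that $a$, $b$ and $(a^2+b^2)^{-1}$ are moderate. Indeed,
$$\tfrac12\big[\operatorname{sgn}(ae_1+be_2)+\operatorname{sgn}(ae_1-be_2)\big]=\frac{a}{\sqrt{a^2+b^2}}\,e_1,$$
and the other three registers follow by exchanging $a$ with $b$, or $e_1$ with $e_2$. In particular, $\nu(1,t)$ converts a linear code to an angle code.

**Lemma 3 (Exact arithmetic).** From the angle codes of moderate numbers $t,t'$, a moderate program with $O(1)$ steps and registers computes the angle codes of $t+t'$ and $tt'$ exactly.

*Proof.* We first double an angle. Let $(x,y)=(\cos\phi,\sin\phi)$. The distance from a point of an ellipse to a focus is an affine function of that point:
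$$(5x\pm3)^2+(4y)^2=(5\pm3x)^2.$$
Since $5\pm3x\ge2$, normalization gives the rational functions
$$(p_\pm,q_\pm)=\nu(5x\pm3,4y)=\frac{(5x\pm3,\,4y)}{5\pm3x}.$$
Put $\Delta=25-9x^2=16x^2+25y^2$. Then
$$\frac{y^2}{\Delta}=\frac{p_+-p_-}{30},\qquad \frac{xy}{\Delta}=\frac{q_--q_+}{24},\qquad \frac{x^2}{\Delta}=\frac1{16}\Big(1-\frac{25y^2}{\Delta}\Big).$$
All three are affine combinations of available numbers. One more normalization, of a vector with norm $1/\Delta\ge1/25$, gives
$$\nu\Big(\frac{x^2-y^2}{\Delta},\frac{2xy}{\Delta}\Big)=(\cos2\phi,\sin2\phi).\tag{4}$$

Now let $t=\tan\phi$ and $t'=\tan\psi$, with $|\phi|,|\psi|<\pi/2$. We have
$$\nu(\cos\phi+\cos\psi,\ \sin\phi\pm\sin\psi)=\Big(\cos\frac{\phi\pm\psi}2,\ \sin\frac{\phi\pm\psi}2\Big).$$
Applying (4) yields the sines and cosines of $\phi\pm\psi$. Linear combinations then give $\cos\phi\cos\psi$ and $\sin\phi\sin\psi$. The angle codes of $t+t'$ and $tt'$ are
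$$\nu\big(\cos\phi\cos\psi,\ \sin(\phi+\psi)\big)\quad\text{and}\quad\nu\big(\cos\phi\cos\psi,\ \sin\phi\sin\psi\big).$$
The arguments of $\nu$ in the last two displays have norm at least $\cos\phi\cos\psi$, whose reciprocal is moderate. ∎

Suppose that $m\le cN$ for a small absolute constant $c$. Then $m$ sums of $\ell$ products each can be computed exactly with $N/8$ work registers in
$$O(1+m\ell/N+\log\ell)\tag{5}$$
steps, provided that each batch of factors is available in $O(1)$ steps. To do so, use $\min\{\ell,\lfloor cN/m\rfloor\}$ accumulators per sum and combine them by a binary tree.

### C. Multiplying a Residual by a Scalar

Let $r^{\perp z}$ denote the component of $r$ orthogonal to $z$. For $\delta\|r\|\le\|z\|/2$, Taylor's theorem gives
$$J(z,r):=\frac{\operatorname{sgn}(z+\delta r)-\operatorname{sgn}z}{\delta}=\frac{r^{\perp z}}{\|z\|}+O\Big(\frac{\delta\|r\|^2}{\|z\|^2}\Big),\tag{6}$$
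with a constant independent of $M$.

**Lemma 4.** Given the angle code of $t$ with $|t|\le\kappa^{11}$, and a vector $r$ with $\|r\|\le\kappa$, a moderate program with $O(1)$ steps and registers returns $tr$ with error at most $\kappa^{-5}\|r\|^2$.

*Proof.* For $u=t\pm1$, Lemma 3 and (4) give the exact linear code of
$$\lambda=\cos^2(\arctan u)=\frac1{1+u^2}.$$
Put $r'=r-J(e_1,r)=\langle r,e_1\rangle e_1+O(\delta\|r\|^2)$. By (6),
$$J(\lambda e_1,r)+J(\lambda e_2,r')=(1+u^2)r+O(\delta\lambda^{-2}\|r\|^2).$$
Subtract the results for $u=t+1$ and $u=t-1$, and divide by $4$. Take $\delta$ to be a sufficiently high fixed power of $1/\kappa$. ∎

The error has no term linear in $r$, because $\lambda$ is exact. This is what permits a superlinear rate with fixed weights.

## IV. Convergence Analysis

Set $\tau=s$. If $N\ge s^2(L+s^2)$, one may instead set $\tau=\log N$.

**Theorem 1 (Doubly exponential rate).** There is an absolute constant $C$ with the following property. Suppose that $N\ge Cs^2\log N$ and that a set of regular pairs has a detector with $K_0$ layers. Then there are three fixed stacks of LISTA-GS layers:

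- a head with $K_0+O(\tau\log\kappa)$ layers, beginning with the detector;
- a block with $O(\tau)$ layers;
- a tail with $O(1)$ layers.

For every $n\ge1$ and every pair in the set, the head, followed by $n$ copies of the block and then the tail, outputs a matrix $X$ that vanishes outside $\mathcal I$ and satisfies
$$\|X-X^{\rm LS}\|_F\le2^{-2^n},\qquad \|X-X^\natural\|_F\le2^{-2^n}+\frac{\sigma}{\sigma_{\min}(S_{\mathcal I})}.$$
After the detector, all thresholds equal $1$. The weights there have magnitude at most $\kappa^C$ and do not depend on the input, $n$ or $M$.

**Corollary 1.** Suppose that $N\ge Cs^2\log N$, $\rho=(2s-1)\tilde\mu<1$ and $\sigma\le1/(8\kappa C_S)$. For $0<\epsilon\le1/4$, LISTA-GS comes within $\epsilon$ of $X^{\rm LS}$ on all regular pairs at depth
$$O\Big(\frac{\log\kappa}{\log(1/\rho)}+\tau\log\kappa+\tau\log\log\frac1\epsilon\Big),$$
with parameters drawn from a finite set independent of $\epsilon$.

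*Proof.* After $\lceil\log(8s\kappa)/\log(1/\rho)\rceil$ layers, the error in (2) is at most $1/(4\kappa)$. Applying $\eta_{1/(2\kappa)}$ then gives a detector. ∎

For example, take all cyclic shifts of all Zadoff–Chu sequences of a large prime length $p$. Then $L=2p$, $N=2p(p-1)$ and $\tilde\mu\le p^{-1/2}$. For $s\le\sqrt p/4$, the corollary applies with $\rho\le1/2$ and $\tau=\log N$.

**Remark 2.** These networks are uncoupled, and their hidden layers use inactive rows as memory. The lower bounds of [4], [5] therefore do not apply. Neither does the necessary condition in [1, Theorem 1], which assumes that the successive layers themselves converge to the signal.

The proof of Theorem 1 has three parts:

- **A.** Store the activity pattern in few registers.
- **B.** Run Newton's iteration on two small matrices.
- **C.** Refine the estimate and write it into all $N$ rows.

We need two standard random constructions. The first is a set system of the kind used in [12].

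**Lemma 5.**

(a) There is $D\in\{0,1\}^{w\times N}$, with $w=O(s^2\log N)$ and $q$ ones in each column, such that the off-diagonal entries of $\Gamma=D^TD/q$ are at most $1/(8s)$.

(b) Let $r,d\le N$. For any family of at most $N^r$ subspaces of $\mathbb R^d$, each of dimension at most $r$, there is a rational $R\in\mathbb R^{2r\times d}$ with $\|R\|\le1$ and $\|Rv\|\ge N^{-4}\|v\|$ on every subspace in the family.

The proof is in Appendix A.

Our program stores $O(s^2\log N)$ registers, which is at most $N/8$ for large $C$. Arithmetic and Lemma 2 each use at most $N/8$ further registers. Hence Lemma 1 applies.

### A. Storing the Activity Pattern

From the detector's output, compute and store the $w$ rows of
$$U=\operatorname{clip}(\kappa^2D\hat X).$$
At most $q/8$ of the ones in column $j$ of $D$ are shared with other active columns. At the remaining positions, $U$ equals $\operatorname{sgn}\hat X[j,:]$ if $j\in\mathcal I$, and zero otherwise. Thus $(D^TU/q)[j,:]$ has norm at least $3/4$ on $\mathcal I$ and at most $1/8$ off $\mathcal I$.

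It follows that $z_j=\eta\big(4(D^TU/q)[j,:]\big)$ has norm at least $2$ on $\mathcal I$ and vanishes elsewhere. For $\|x\|\le1/2$, equation (3) gives
$$g(z_j+x)-g(z_j)=\begin{cases}x,&j\in\mathcal I,\\0,&j\notin\mathcal I.\end{cases}\tag{7}$$

Let $\Pi$ be the diagonal projection onto the rows in $\mathcal I$. After rescaling, (7) applies $\Pi$ exactly to any moderate matrix.

Call a composition of $O(1)$ maps a *pass* if each map is $\Pi$, row-wise clipping, or a fixed moderate linear map of dimension $O(N)$. By Lemma 2, any outputs of a pass that fit in the available registers take $O(1)$ steps.

### B. Newton's Iteration

Apply Lemma 5(b) to the coordinate subspaces. This gives $P\in\mathbb R^{2s\times N}$ with $\|P\|\le1$ and $\sigma_{\min}(P_{\mathcal I})\ge N^{-4}$ for all $|\mathcal I|\le s$.

We perform the following construction for both $G=S^TS$ and $G=\Gamma$. In each case the principal submatrix $G_{\mathcal{II}}$ has eigenvalues in $[\kappa^{-2},s]$. Therefore
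$$A=s^{-1}P\Pi G\Pi P^T\in\mathbb R^{2s\times2s}$$
is positive semidefinite, with nonzero eigenvalues in $[\kappa^{-11},1]$.

We first compute the angle codes of the entries of $A$ in $O(\tau)$ steps.

- If $\tau=s$, apply the pass $\Lambda\mapsto A\Lambda$ to the matrix whose only nonzero row is row $b$, equal first to $e_1$ and then to $e_2$. This gives the linear codes of column $b$. Repeat for all $2s$ columns and convert the codes.
- If $\tau=\log N$, write $A$ as a fixed multiple of $Q^TQ$, where $Q=S\Pi P^T$ or $Q=D\Pi P^T$. Each entry of $Q$ is linear in the diagonal of $\Pi$, so one pass supplies a batch of their linear codes. By (5), the cost is $O(s^2(L+w)/N+\log N)=O(\log N)$.

Next run the Newton–Schulz iteration for the pseudoinverse [13],
$$H_0=A,\qquad H_{k+1}=2H_k-H_kAH_k,$$
exactly on angle codes. By (5), one iteration takes $O(s^3/N+\log s)=O(\tau)$ steps.

The matrix $H_k$ vanishes on $\ker A$. On an eigenspace of $A$ with eigenvalue $\lambda>0$, it acts as $(1-(1-\lambda^2)^{2^k})/\lambda$. Hence
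$$\|H_k\|\le\kappa^{11},\qquad \|H_k-A^+\|\le\kappa^{11}\exp(-2^k\kappa^{-22}).$$
In particular, the same moderate program performs every iteration.

The head ends after $k_0=\lceil24\log_2\kappa\rceil$ iterations. With $\epsilon_n=2^{-2^n}$, we obtain
$$\|H_{k_0+n}-A^+\|\le\kappa^{-3}\epsilon_n\qquad(n\ge0).\tag{8}$$

### C. Error Bound and Read-Out

Given $V\in\mathbb R^{N\times M}$, we represent an approximation to $G_{\mathcal{II}}^{-1}V[\mathcal I,:]$ as $P_{\mathcal I}^T\Lambda$, with $\Lambda\in\mathbb R^{2s\times M}$. Denote its error by
$$\Xi=G_{\mathcal{II}}^{-1}V[\mathcal I,:]-P_{\mathcal I}^T\Lambda.$$

A *refinement* first computes, by one pass, the exact residual
$$E=s^{-1}P\Pi(V-G\Pi P^T\Lambda)=s^{-1}P_{\mathcal I}G_{\mathcal{II}}\Xi.$$
It then adds $H_{k_0+n}E$ to $\Lambda$, using Lemma 4 for the $4s^2$ scalar–vector products. These products run in parallel and contribute a total error of at most
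$$\sqrt{2s}\,\kappa^{-5}\|E\|_F^2\le\kappa^{-4}\|E\|_F^2.$$

We have $\|E\|_F\le\|\Xi\|_F$. Since $P_{\mathcal I}$ has full column rank, also $P_{\mathcal I}^TA^+E=\Xi$. By (8), if $\|\Xi\|_F\le\kappa$, the new error satisfies
$$\|\Xi_{\rm new}\|_F\le\kappa^{-3}\epsilon_n\|\Xi\|_F+\kappa^{-4}\|\Xi\|_F^2.\tag{9}$$

Let $\Psi(X)=X+\operatorname{clip}(2\kappa X)$. We keep two variables $\Lambda_1,\Lambda_2$, initially zero. Write $X_n=\Pi P^T\Lambda_1$ and $T_n=\Pi P^T\Lambda_2$ for the matrices they represent after $n$ blocks. Block $n+1$ does the following:

1. It refines $\Lambda_1$ with $G=S^TS$ and $V=S^TY$.
2. It refines $\Lambda_2$ with $G=\Gamma$ and $V=\Psi(X_{n+1})$.
3. It advances both Newton iterations by one step.

The matrices $V$ are recomputed inside the passes and are never stored. The head and the block both end by copying the stored registers to the same fixed positions. All blocks therefore have identical weights.

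By (1), the active rows of $X^{\rm LS}$ have norms in $[1/(2\kappa),2]$. The map $\Psi$ adds to each its own unit direction, so
$$\eta(\Psi(X^{\rm LS}))=X^{\rm LS}.\tag{10}$$

Let $T^*$ equal $\Gamma_{\mathcal{II}}^{-1}\Psi(X^{\rm LS})[\mathcal I,:]$ on $\mathcal I$ and zero elsewhere. The off-diagonal row sums of $\Gamma_{\mathcal{II}}$ are at most $1/8$. Thus its spectrum lies in $[7/8,9/8]$, and the rows of $T^*$ have norm at most $24/7<4$.

Put $a_n=\|X_n-X^{\rm LS}\|_F$ and $b_n=\|T_n-T^*\|_F$. We claim that $a_n,b_n\le\kappa\epsilon_n$ for all $n$. For $n=0$, both are at most $4\sqrt s\le\kappa/2$.

Assume the claim for $n$. Since $\epsilon_{n+1}=\epsilon_n^2$, inequality (9) gives
$$a_{n+1}\le2\kappa^{-2}\epsilon_{n+1}.$$
The map $\Psi$ is $3\kappa$-Lipschitz. The exact solution of the second system is therefore within $4\kappa a_{n+1}\le8\epsilon_{n+1}/\kappa$ of $T^*$. The second refinement thus starts with error at most $2\kappa\epsilon_n\le\kappa$, and (9) gives
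$$b_{n+1}\le\Big(\frac8\kappa+\frac6{\kappa^2}\Big)\epsilon_{n+1}\le\frac9\kappa\,\epsilon_{n+1}.\tag{11}$$
This proves the claim. The increments of $\Lambda_1$ and $\Lambda_2$ are $O(\kappa^{12}\epsilon_n)$ and hence summable. All registers consequently remain moderate, uniformly in $n$.

The tail computes the $w$ rows of $\Omega=DT_n/q$ by one pass. Its final layer outputs
$$X=\eta(D^T\Omega)=\eta(\Gamma T_n).$$
For $n\ge1$, the rows of $T_n$ have norm at most $5$. Each inactive row of $\Gamma T_n$ therefore has norm at most $5/8$ and is mapped to zero. On $\mathcal I$, equations (10) and (11) and the nonexpansiveness of $\eta$ give
$$\|X-X^{\rm LS}\|_F\le\tfrac98\,b_n\le\epsilon_n.$$
Together with (1), this proves Theorem 1. ∎

### D. Full-Rank Channels

With enough antennas, the network can build its own detector from the MUSIC subspace test [14], [15].

**Theorem 2.** Suppose that $N\ge Cs^2\log N$, $s\le L-1$ and $\sigma\le\kappa^{-44}$. Consider the regular pairs that also satisfy
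$$\sigma_{|\mathcal I|}(X^\natural)\ge1/\kappa,\qquad \sigma_{\min}(S_{\mathcal I\cup\{j\}})\ge1/\kappa\quad\text{for all }j.$$
On these pairs, the conclusion of Theorem 1 holds with no detector assumed and with a head of $O(\tau\log\kappa)$ layers.

The proof is in Appendix B. The first condition requires $M\ge|\mathcal I|$. The range $s\le L-1$ cannot be enlarged for preambles in general position, since any $L$ independent columns explain every observation.

## V. Limits of Acceleration

The networks above use finitely many distinct parameters. These can be chosen algebraic when $S$, $F$ and the detector are algebraic. In this setting, only exact termination can improve on a doubly exponential rate.

**Theorem 3.** Fix a finite set of real algebraic numbers, an input $Y$ with algebraic entries, and a target $X^\circ$ with algebraic entries. There is a constant $C'$, depending on these data, with the following property. If a $K$-layer LISTA-GS network takes its weights and thresholds from the set, then either $X^K=X^\circ$ or
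$$\|X^K-X^\circ\|_F\ge\begin{cases}\exp(-C'K),&M=1,\\ \exp(-e^{C'K}),&M\ge2.\end{cases}$$

The proof is in Appendix C. Because exact termination is allowed, this is not an unconditional separation between one antenna and two. The next theorem rules out exact least squares at small depth for generic preambles.

**Theorem 4.** Let $2\le s\le\min\{L,\sqrt N\}$ and $M\ge1$. For almost every $S$ with unit columns, the following holds. Consider a $K$-layer LISTA-GS network with arbitrary real weights and nonnegative thresholds. Suppose that for each $\mathcal I$ of size $s$,
$$X^K[\mathcal I,:]=S_{\mathcal I}^+Y$$
on some nonempty open set of inputs $Y$. Then $K\ge s/2-2$.

The proof, in Appendix D, uses the dimension-counting idea of Shoup and Smolensky [17].

## VI. Conclusions

With two independent received rows, the MSTO supports exact arithmetic. On regular signals with $N\ge Cs^2\log N$, this improves the linear rate of [1] to a doubly exponential rate, using the same LISTA-GS architecture and bounded, eventually periodic weights. We leave open whether the coupled networks of [1] admit a similar acceleration on regular signals, and whether the condition on $N$ can be relaxed.

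## Appendix A: Proof of Lemma 5

(a) Take $q=\lceil96s\ln N\rceil$ groups of $16s$ rows. Independently place one $1$ uniformly in each group of each column. The overlap of two columns is binomial with mean $q/(16s)$. By Chernoff's bound, it exceeds twice its mean with probability at most $e^{-q/(48s)}\le N^{-2}$. A union bound over pairs of columns proves the claim.

(b) Let $R_0$ be a standard Gaussian $2r\times d$ matrix. In an orthonormal basis of one subspace, its restriction is Gaussian with at most $r$ columns. The distance of a column from the span of the others is the norm of at least $r+1$ independent standard Gaussians. It is at most $N^{-2}$ with probability at most $N^{-2(r+1)}$.

Thus, except with probability $rN^rN^{-2(r+1)}<1/2$, we have $\|R_0v\|\ge N^{-2}r^{-1/2}\|v\|$ on all the subspaces. By Markov's inequality, $\|R_0\|_F^2\le4rd$ with probability at least $1/2$.

Choose $R_0$ with both properties and normalize it. The lower bound becomes at least $N^{-7/2}/2$, which exceeds $N^{-4}$. The slack permits a rational approximation. ∎

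## Appendix B: Proof of Theorem 2

*Approximate inner products.* For a stored unit vector $e$, equation (6) shows that $r-J(e,r)$ approximates the projection $\langle r,e\rangle e$. Moreover,
$$\big\langle2\delta^{-2}\big(e_1-\operatorname{sgn}(e_1+\delta x)\big),\,e_1\big\rangle=\|x^{\perp e_1}\|^2+O(\delta\|x\|^3).$$
Projecting onto $e_1$, with a smaller parameter in (6), therefore approximates the map $x\mapsto\|x^{\perp e_1}\|^2e_1$.

Projecting $2x$ successively onto $e_1$, $(e_1+e_2)/\sqrt2$ and $e_2$ gives $\langle x,e_1\rangle e_2$. The preceding map sends this vector to $\langle x,e_1\rangle^2e_1$. Adding the two results gives $\|x\|^2e_1$.

By polarization, we obtain a moderate program $\Theta$, with $O(1)$ steps and registers, such that
$$\|\Theta(x,y)-\langle x,y\rangle e_1\|\le\zeta:=\kappa^{-44}\qquad\text{for }\|x\|,\|y\|\le\kappa.$$

*The signal subspace.* Apply Lemma 5(b) to the spans of $s+1$ columns of $S$. This gives $R$ with $d=2s+2$ rows. Let $p_j=RS[:,j]$ and $\mathcal V=\operatorname{span}\{p_i:i\in\mathcal I\}$. Then $\operatorname{dist}(p_j,\mathcal V)\ge\kappa^{-5}$ for $j\notin\mathcal I$. The matrix
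$$\Sigma=N^{-2}(RSX^\natural)(RSX^\natural)^T$$
has range $\mathcal V$ and nonzero eigenvalues in $[\kappa^{-14},1]$.

Use $\Theta$ to form $I-N^{-2}(RY)(RY)^T$, storing each entry as an approximate multiple of $e_1$. Square this matrix $k_1=\lceil15\log_2\kappa\rceil$ times, using $\Theta$ for the products. Each squaring takes $O(1+s^3/N)=O(\tau)$ steps.

Let $Q_k$ be the matrix of $e_1$-components after $k$ squarings, and put $\Delta_k=\|Q_k-(I-\Sigma)^{2^k}\|$. Each stored entry has a component of norm at most $d\zeta$ orthogonal to $e_1$. Since $\sigma\le\zeta$, we have $\Delta_0\le\kappa\zeta$. As long as $\Delta_k\le1$,
$$\Delta_{k+1}\le3\Delta_k+2d^2\zeta\le3\Delta_k+\kappa\zeta.$$
Hence $\Delta_k\le4^k\kappa\zeta\le4\kappa^{-13}$ for $k\le k_1$. Also, $(I-\Sigma)^{2^{k_1}}$ is within $e^{-\kappa}$ of the projection onto $\mathcal V^\perp$.

*Detection.* Let $v_j$ be the linear combination of the final stored entries with coefficients $p_j[a]\,p_j[b]$. The estimates above give
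$$\big\|v_j-\operatorname{dist}(p_j,\mathcal V)^2e_1\big\|\le\kappa^{-12}.$$
Thus $z_j'=\eta(\kappa^{11}v_j)$ vanishes on $\mathcal I$ and has norm at least $2$ elsewhere. By (3),
$$\hat X[j,:]=e_1-2\big(g(z_j'+e_1/2)-g(z_j')\big)$$
equals $e_1$ on $\mathcal I$ and zero elsewhere.

Lemma 2 computes $D\hat X$ in $O(1)$ steps without storing $\hat X$. The proof of Theorem 1 now applies from Section IV-A onward. ∎

## Appendix C: Proof of Theorem 3

Constants in this appendix depend on the fixed data. Let $\mathbb K$ be a number field containing them.

Suppose first that $M=1$. Choose a positive integer $m$ whose product with each datum is an algebraic integer. A neuron with input $v$ outputs $0$, $v-\theta$ or $v+\theta$. By induction, each entry of $m^{K+1}(X^K-X^\circ)$ is an algebraic integer of $\mathbb K$, and all its conjugates have modulus at most $e^{O(K)}$. If the entry is nonzero, the product of its conjugates is a nonzero integer. Its modulus is therefore at least $e^{-O(K)}$, which proves the first bound.

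For general $M$, each layer adjoins at most $N$ square roots. The entries of $X^K-X^\circ$ thus have degree at most $[\mathbb K:\mathbb Q]\,2^{NK}$. The absolute logarithmic Weil height $h$ satisfies [16, Section 1.5]
$$h(x+y)\le h(x)+h(y)+\log2,\qquad h(xy)\le h(x)+h(y),$$
and, for $x\ne0$ and rational $r$,
$$h(x^r)=|r|\,h(x),\qquad \log|x|\ge-[\mathbb Q(x):\mathbb Q]\,h(x).$$

Each entry of a layer is given by a formula of bounded size in the previous layer and the data. The largest height $h_k$ in layer $k$ therefore obeys $h_{k+1}=O(h_k+1)$, so $h_K\le e^{O(K)}$. Applying the last displayed inequality to a nonzero entry of $X^K-X^\circ$ proves the second bound. ∎

## Appendix D: Proof of Theorem 4

Fix $\mathcal I$ and its open set of inputs. Visit the neurons in order. If a neuron's input norm exceeds its threshold somewhere on the current set, restrict to the open subset where it does. We obtain a nonempty open set on which each neuron is either *off*, with output zero, or *on*, with output $v-\theta\operatorname{sgn}v$.

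Delete the off neurons and replace the on neurons by the identity. Let $\Phi$ be the resulting linear map from the input to the output rows in $\mathcal I$. We claim that $\Phi=S_{\mathcal I}^+$.

Fix $Y$ in the open set and consider the inputs $tY$ for $t$ near $1$. Suppose that $v(t)$ is real analytic on $\mathbb R$ with $v(1)\ne0$. Then $\operatorname{sgn}v(t)$ continues from $t=1$ to an analytic unit vector on all of $\mathbb R$. Indeed, the zeros of $v$ are isolated. Near a zero $t_0$, write $v=(t-t_0)^mu$ with $u(t_0)\ne0$, and continue by $\pm\operatorname{sgn}u$.

By induction over the layers, the output continues analytically to $t\Phi Y$ plus a bounded function of $t$. This continuation equals $tS_{\mathcal I}^+Y$ near $t=1$, and hence for all $t$. Letting $t\to\infty$ gives $\Phi Y=S_{\mathcal I}^+Y$. Since $Y$ ranges over an open set, the claim follows.

Every entry of $\Phi$ is a sum of products of weights along paths from an input row to an output row. There are at most $L\sum_{k=1}^KN^k\le N^{K+2}$ such paths. The top-left entries $c_{\mathcal I}$ of the matrices $S_{\mathcal I}^+$ therefore span a space of dimension at most $N^{K+2}$ over $\mathbb Q$.

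For almost every $S$, however, the numbers $c_{\mathcal I}$ are linearly independent over $\mathbb Q$. To see this, write $c_{\mathcal I}=u[1]/\|u\|^2$, where $u$ is the component of the first column of $S_{\mathcal I}$ orthogonal to its other columns. Choose all other columns of $S$ generically. Let this column approach a generic unit vector in the span of the other columns of $S_{\mathcal I}$, from a direction with $u[1]\ne0$. Then $c_{\mathcal I}$ is unbounded. Every other $c_{\mathcal J}$ stays bounded, because $S_{\mathcal J}$ has full column rank in the limit.

Hence no nontrivial rational combination of the $c_{\mathcal I}$ vanishes identically. Each such combination is a rational function on a product of spheres, so its zero set has measure zero. There are only countably many combinations.

It follows that $N^{K+2}\ge\binom Ns\ge(N/s)^s\ge N^{s/2}$. ∎

## References

[1] Y. Shi, H. Choi, Y. Shi, and Y. Zhou, "Algorithm unrolling for massive access via deep neural network with theoretical guarantee," arXiv:2106.10426, 2021.

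[2] K. Gregor and Y. LeCun, "Learning fast approximations of sparse coding," *ICML*, 2010.

[3] X. Chen, J. Liu, Z. Wang, and W. Yin, "Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds," *NeurIPS*, 2018.

[4] J. Liu, X. Chen, Z. Wang, and W. Yin, "ALISTA: Analytic weights are as good as learned weights in LISTA," *ICLR*, 2019.

[5] J. C. Hauffen, P. Jung, and N. Mücke, "Algorithm unfolding for block-sparse and MMV problems with reduced training overhead," arXiv:2209.14139, 2022.

[6] X. Chen, J. Liu, Z. Wang, and W. Yin, "Hyperparameter tuning is all you need for LISTA," *NeurIPS*, 2021.

[7] "Deep unfolding: Recent developments, theory, and design guidelines," arXiv:2512.03768, 2025.

[8] S. Bamberger, R. Heckel, and F. Krahmer, "Approximating positive homogeneous functions with scale invariant neural networks," arXiv:2308.02836, 2023.

[9] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

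[10] A. Caragea, D. G. Lee, J. Maly, G. Pfander, and F. Voigtlaender, "Quantitative approximation results for complex-valued neural networks," *SIAM J. Math. Data Sci.*, 2022.

[11] P. Kidger and T. Lyons, "Universal approximation with deep narrow networks," *COLT*, 2020.

[12] N. Nisan and A. Wigderson, "Hardness vs randomness," *J. Comput. Syst. Sci.*, 1994.

[13] A. Ben-Israel and D. Cohen, "On iterative computation of generalized inverses and associated projections," *SIAM J. Numer. Anal.*, 1966.

[14] R. O. Schmidt, "Multiple emitter location and signal parameter estimation," *IEEE Trans. Antennas Propag.*, 1986.

[15] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, 2012.

[16] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[17] V. Shoup and R. Smolensky, "Lower bounds for polynomial evaluation and interpolation problems," *FOCS*, 1991.
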